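# A SHORT PROOF OF THE CONVERGENCE OF NEWTON'S METHOD FOR ATTUNED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hornick, Preparata, and Tiwari showed that Newton's method reduces the relative residual of an $m\times n$ system $Ax=b$ to $\varepsilon$ in $O(\log n+\log\log(1/\varepsilon))$ iterations, whatever the condition number of $A$, provided that $b$ is *attuned* to $A$. This means that $b$ lies sufficiently close to the span of the left singular vectors whose singular values are within a polynomial factor of the largest. Their result holds in exact arithmetic, and also in sufficiently precise fixed-point arithmetic with one rounding of the iterate per step. We give a short proof of both statements, under the same hypotheses and with explicit constants. The original roundoff analysis is a simultaneous induction on ten entrywise inequalities. We replace it by one scalar inequality, which also gives a smaller error bound.

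**Key words:** attunement number; fixed-point arithmetic; Newton's method; residual matrix; roundoff error

## 1. Introduction

Newton's iteration for the inverse of a matrix consists of matrix products and sums, which makes it attractive for parallel computation. It goes back to Schulz [Sc33], and Ben-Israel and Cohen [BC66] analyzed it for pseudo-inverses. Pan and Reif [PR85] used it to solve well-conditioned systems in polylogarithmic time. Its behavior under roundoff was studied by Söderström and Stewart [SS74], by Pan and Schreiber [PS91], and recently, for nonsingular matrices in floating point, by Sobczyk et al. [S+26]. These studies aim at an accurate inverse or (possibly truncated) pseudo-inverse.

Hornick, Preparata, and Tiwari [HPT87] asked only for a small residual with one given right-hand side $b$. Their main result has two parts. For attuned $b$, logarithmically many iterations suffice (their Theorem 2), and this remains true at a precision that does not depend on the condition number (their Theorem 4).

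We know of no proof of this result other than theirs, which follows the iterates entry by entry in the bases of singular vectors. It derives a closed form for the exact iterates and treats two regimes of convergence separately. Roundoff destroys the diagonal form, so the perturbed entries are then sorted into five classes, and upper and lower bounds for all five are carried through an induction.

Informally, the cases arise because the entries of an approximate inverse $Y$ have very different scales. The residual matrix $I-AY$ does not have this defect. For the exact iterates its norm is at most one, even when $A$ is singular, and each step squares it. The norm need not decrease, so one cannot appeal to self-correction. But a small perturbation of such a matrix is at worst roughly doubled by squaring, so one extra bit per iteration pays for the roundoff.

Formally, we obtain the following from the residual matrix.

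(i) The bound for attuned $b$ in exact arithmetic (Theorem 1), without a formula for the iterates or a division into regimes.

(ii) The bound for attuned $b$ in the fixed-point model of [HPT87] (Theorem 3), without any case analysis. The error estimate behind it (Theorem 2) grows with the number $l$ of iterations as $2^l mn$, compared with $3^l(mn)^{3/2}$ in [HPT87].

Most of the saving is in (ii). We also recover the bound of [HPT87] on the size of the iterates (Theorem 4). The proofs use only the spectral theorem and elementary properties of norms.

The ingredients are not new. Residual squaring is classical [Sc33, PR85]. The eigenvalues in Lemma 1 are the damping factors of Landweber's iteration [L51]; see [MH26] for a recent comparison of the two iterations. The splitting of $b$ in Theorem 1, and the plan of comparing the computed error with the exact one, come from [HPT87]. Norm estimates for perturbed repeated squaring are familiar from other settings, such as the work of Saks and Zhou on substochastic matrices [SZ99]. Our contribution is to show that one such estimate, applied to the residual, does all the work of the entrywise analysis.

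## 2. The Algorithm

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be nonzero, and let $0<\varepsilon<1$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. The base of $\log$ is 2. Inside $O(\cdot)$, each logarithm is understood to be at least 1.

With $\alpha=1/\|A^TA\|_\infty$, the iteration is

$$Y_0=\alpha A^T,\qquad Y_{l+1}=2Y_l-Y_lAY_l. \tag{1}$$

The $l$th approximate solution is $Y_lb$. Its relative error and the *attunement number* are

$$e_l=\frac{\|b-AY_lb\|}{\|b\|},\qquad a(A,b,\varepsilon)=\min\{l: e_l\le\varepsilon\}. \tag{2}$$

The procedure of [HPT87] also has a test for stagnation. Their theorems, like ours, concern the attunement number, in which that test plays no part.

## 3. Analysis of the Residual Matrix

Let $u_1,\dots,u_m$ be an orthonormal basis of left singular vectors of $A$. Thus $AA^Tu_i=\sigma_i^2u_i$, where $\sigma_1\ge\dots\ge\sigma_m\ge0$ and $\sigma_i=0$ for $i>r=\operatorname{rank}A$.

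Put $R_l=I-AY_l$, so that $e_l=\|R_lb\|/\|b\|$. Every $n\times m$ matrix $Y$ satisfies

$$I-A(2Y-YAY)=(I-AY)^2. \tag{3}$$

**Lemma 1:** Each $u_i$ is an eigenvector of $R_l$, with eigenvalue between $0$ and $\exp\!\big(-2^l\sigma_i^2/(\sqrt n\,\sigma_1^2)\big)$. In particular, $\|R_l\|\le1$.

**Proof:** By (3), $R_l=(I-\alpha AA^T)^{2^l}$, so the eigenvalue is $(1-\alpha\sigma_i^2)^{2^l}$. Moreover,

$$\sigma_1^2\le\|A^TA\|_\infty\le\sqrt n\,\sigma_1^2,$$

since an induced norm bounds every eigenvalue, and each row of $A^TA$ has Euclidean length at most $\sigma_1^2$. Hence

$$0\le1-\alpha\sigma_i^2\le\exp(-\alpha\sigma_i^2)\le\exp\!\big(-\sigma_i^2/(\sqrt n\,\sigma_1^2)\big).\qquad\square$$

## 4. Analysis of Attuned Systems

The attunement hypothesis is that, for some index $k$ and some numbers $K$ and $q$,

$$\sigma_1\le K\sigma_k\qquad\text{and}\qquad\sum_{i>k}(u_i^Tb)^2\le(\varepsilon^2-\varepsilon^{2q})\,\|b\|^2. \tag{4}$$

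These inequalities force $K\ge1$ and $q\ge1$. The classes of systems in Theorems 2 and 4 of [HPT87] satisfy (4) with $K$ and $q$ at most polynomial in $n$. (There, $m$ and $k$ are called $\mu(n)$ and $\hat r(n)$.) Define the positive integer

$$L=\Big\lceil\log\big(\sqrt n\,K^2q\ln(3/\varepsilon)\big)\Big\rceil. \tag{5}$$

The next theorem is the first part of the main result. It leaves a small margin below $\varepsilon$, which will later absorb the roundoff.

**Theorem 1:** If (4) holds, then $e_l\le\varepsilon-\varepsilon^{2q}/4$ for all $l\ge L$. In particular, if $K$ and $q$ are at most polynomial in $n$, then

$$a(A,b,\varepsilon)\le L=O(\log n+\log\log(1/\varepsilon)).$$

**Proof:** Expand $b$ in the basis $u_1,\dots,u_m$. By Lemma 1, $R_l$ multiplies each of the first $k$ coordinates by a nonnegative factor no larger than

$$\exp\!\big(-2^L/(\sqrt n\,K^2)\big)\le(\varepsilon/3)^q\le\varepsilon^q/3,$$

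and each remaining coordinate by a factor in $[0,1]$. Therefore, by (4),

$$e_l^2\le\frac{\varepsilon^{2q}}9+\varepsilon^2-\varepsilon^{2q}\le\varepsilon^2-\frac{\varepsilon^{2q}}2\le\Big(\varepsilon-\frac{\varepsilon^{2q}}4\Big)^2.\qquad\square$$

Every $b$ in the range of $A$ satisfies (4) with $k=r$, $q=1$, and $K=\kappa(A)=\sigma_1/\sigma_r$. The worst-case bound $O(\log n+\log\kappa(A)+\log\log(1/\varepsilon))$, which is Theorem 1 of [HPT87], is thus a special case.

**Example:** The $3\times3$ matrix examined in [HPT87] has singular values $30$, $15$, and $3$. For $\varepsilon=10^{-4}$, $K=10$, and $q=1$, Equation (5) gives $L=11$. This equals the exact worst-case number of iterations found there.

## 5. Analysis of the Fixed-Point Iteration

We adopt the model of [HPT87]. Numbers have a sign, $g$ integer bits, and $h$ fractional bits. The entries of $A$ are at most $\gamma=2^{\bar g}\ge1$ in absolute value. The iteration starts from $Y_0$, and each new iterate is rounded once:

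$$\tilde Y_0=Y_0,\qquad\tilde Y_{j+1}=2\tilde Y_j-\tilde Y_jA\tilde Y_j+E_j. \tag{6}$$

Here $E_j$ may be any matrix whose entries are at most $\eta=2^{-(h+1)}$ in absolute value. Define $\tilde R_l$, $\tilde e_l$, and $\tilde a(A,b,\varepsilon)$ as before, with $\tilde Y_l$ in place of $Y_l$. Put

$$\delta=\gamma\eta mn,\qquad d_l=\|\tilde R_l-R_l\|.$$

The following estimate needs no assumption on the rank or conditioning of $A$, or on the attunement of $b$.

**Theorem 2:** If $2^l\delta\le1/2$, that is, if $h\ge l+\bar g+\log(mn)$, then

$$|\tilde e_l-e_l|\le d_l\le2(2^l-1)\delta.$$

**Proof:** The first inequality is the triangle inequality. By (3) and (6), $\tilde R_{j+1}=\tilde R_j^2-AE_j$. Hence $D_j=\tilde R_j-R_j$ satisfies

$$D_{j+1}=R_jD_j+D_jR_j+D_j^2-AE_j.$$

Now $\|R_j\|\le1$ and $\|AE_j\|\le\|A\|_F\|E_j\|_F\le\delta$. Thus $d_{j+1}\le2d_j+d_j^2+\delta$, and so

$$1+\delta+d_{j+1}\le(1+d_j)^2+2\delta\le(1+\delta+d_j)^2. \tag{7}$$

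Since $d_0=0$, applying (7) $l$ times gives, with $N=2^l$,

$$d_l\le(1+\delta)^N-(1+\delta)=\delta\sum_{i=1}^{N-1}(1+\delta)^i\le(N-1)\,\delta\exp(N\delta)\le2(N-1)\delta.\qquad\square$$

Theorem 3 of [HPT87] assumes $h\ge l\log3+\bar g+\log(rmn)$ and concludes that $\tilde e_l\le e_l+(3^l-1)\delta\sqrt{mn}$. It follows from Theorem 2, because $2(2^l-1)\le3^l-1$ for all integers $l\ge0$.

The second part of the main result is now obtained by adding two inequalities.

**Theorem 3:** If (4) holds and

$$h\ge L+\bar g+\log(mn)+2q\log(1/\varepsilon)+2, \tag{8}$$

then $\tilde a(A,b,\varepsilon)\le L$. In particular, if $K$ and $q$ are at most polynomial in $n$, then some integer

$$h=O(\bar g+\log m+\log n+q\log(1/\varepsilon))$$

gives $\tilde a(A,b,\varepsilon)=O(\log n+\log\log(1/\varepsilon))$.

**Proof:** Condition (8) says that $2^{L+1}\delta\le\varepsilon^{2q}/4$. So Theorem 2 applies with $l=L$, and together with Theorem 1 it gives

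$$\tilde e_L\le e_L+2^{L+1}\delta\le\Big(\varepsilon-\frac{\varepsilon^{2q}}4\Big)+\frac{\varepsilon^{2q}}4=\varepsilon.$$

For the last assertion, take the least integer $h$ satisfying (8) and use (5). $\square$

If $Y_0$ is rounded as well, then $d_0\le\delta$, so $1+\delta+d_0\le(1+\delta)^2$. This amounts to one more application of (7), and Theorem 3 holds with one more fractional bit.

The main result is now proved. As a supplement, we check that $l$ integer bits are enough to store the iterates of (6) through step $l$. As in [HPT87], we suppose for this purpose that $A$ is scaled so that $\alpha\le1$.

**Theorem 4:** If $\alpha\le1$, $l\ge1$, and $2^l\delta\le1/6$, then the entries of $\tilde Y_0,\dots,\tilde Y_l$ are at most $\frac34\cdot2^l$ in absolute value. Hence none of them overflows when $g=l$.

**Proof:** We have $\|Y_0\|=\alpha\sigma_1\le\sqrt\alpha\le1$. The singular values of $Y_1=\alpha A^T(2I-\alpha AA^T)$ are $\sqrt\alpha\,s(2-s^2)$, where $s=\sqrt\alpha\,\sigma_i\in[0,1]$. Maximizing over $s$ gives $\|Y_1\|\le\frac43\sqrt{2/3}<1.09$.

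Put $y_j=\|\tilde Y_j\|+\delta$. Since $\|E_j\|\le\delta\le1/12$, we have $y_1\le\|Y_1\|+2\delta<1.26$. For $j<l$, the identity $\tilde Y_{j+1}=\tilde Y_j(I+\tilde R_j)+E_j$ and Theorem 2 give

$$y_{j+1}\le(2+d_j)\,y_j\le2\exp(2^j\delta)\,y_j.$$

Consequently, for $1\le j\le l$,

$$\|\tilde Y_j\|\le2^{l-1}\exp(2^l\delta)\,y_1\le2^{l-1}\cdot1.19\cdot1.26<\tfrac34\cdot2^l.$$

No entry of a matrix exceeds its norm in absolute value, and $\frac34\cdot2^l\le2^l-2^{-h}$ because $2^{-h}\le2\delta\le1/6$. $\square$

The condition $2^l\delta\le1/6$ holds for $l=L$ under (8). For $l\ge1$ it also follows from the hypothesis $h\ge l\log3+\bar g+\frac32\log(mn)+1$ of Theorem 5 of [HPT87], which gives $\delta\le3^{-l}/4$.

## REFERENCES

[BC66] A. Ben-Israel and D. Cohen, "On Iterative Computation of Generalized Inverses and Associated Projections," *SIAM Journal on Numerical Analysis*, vol. 3, no. 3, 1966, pp. 410-419.

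[HPT87] S. W. Hornick, F. P. Preparata, and P. Tiwari, "On the Convergence of Newton's Method for Solving Systems of Linear Equations," Report UILU-ENG-87-2262 (ACT-82), Coordinated Science Laboratory, University of Illinois at Urbana-Champaign, Oct. 1987.

[L51] L. Landweber, "An Iteration Formula for Fredholm Integral Equations of the First Kind," *American Journal of Mathematics*, vol. 73, no. 3, 1951, pp. 615-624.

[MH26] P. Mathé and B. Hofmann, "Regularization of the Metric Generalized Inverse in Banach Spaces and the Dichotomy Phenomenon," arXiv:2606.26730, 2026.

[PR85] V. Pan and J. Reif, "Efficient Parallel Solution of Linear Systems," *Proceedings of the 17th Annual ACM Symposium on Theory of Computing*, 1985, pp. 143-152.

[PS91] V. Pan and R. Schreiber, "An Improved Newton Iteration for the Generalized Inverse of a Matrix, with Applications," *SIAM Journal on Scientific and Statistical Computing*, vol. 12, no. 5, 1991, pp. 1109-1130.

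[SZ99] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *Journal of Computer and System Sciences*, vol. 58, no. 2, 1999, pp. 376-403.

[Sc33] G. Schulz, "Iterative Berechnung der reziproken Matrix," *Zeitschrift für angewandte Mathematik und Mechanik*, vol. 13, no. 1, 1933, pp. 57-59.

[S+26] A. Sobczyk, G. Gottardo, C. K. Matzoros, M. De Vita, F. Skogh, A. Zouzias, and J. Zhuang, "Fast and Stable Triangular Inversion for Delta-Rule Linear Transformers," arXiv:2605.21325, 2026.

[SS74] T. Söderström and G. W. Stewart, "On the Numerical Properties of an Iterative Method for Computing the Moore-Penrose Generalized Inverse," *SIAM Journal on Numerical Analysis*, vol. 11, no. 1, 1974, pp. 61-74.
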